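\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Drm}{D}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\Tan}{\mathrm T}
\newcommand{\Ret}{\mathcal R}
\newcommand{\Lift}{\mathcal L}
\newcommand{\calS}{\mathcal S}
\newcommand{\KG}{\mathcal K_G}
\newcommand{\KC}{\mathcal K_C}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[A sharp threshold for adaptive coarse correction]{A Sharp Threshold for Adaptive Coarse Correction in Riemannian Multilevel Optimization}
\author{Claude}
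\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Adaptive multilevel optimization methods call a coarse model only when the restricted gradient retains a fraction $\eta$ of the norm of the fine gradient. Elshiaty, Petra, P\"uschel, Stykel and Vanmaele proved that the gradients in their Riemannian method of this type tend to zero, and left open whether it inherits the rate of gradient descent. We show that the worst-case answer is decided by comparing $\eta^2$ with the Armijo constant $c_1$. Let $\kappa$ be the condition number of the discretization. If $\eta^2<c_1$, then, under multigrid-type assumptions that allow nonconvex objectives, the method reaches $\varepsilon$-stationarity in the dual energy norm within $O(\varepsilon^{-2}\log\kappa)$ iterations. Under a Polyak--{\L}ojasiewicz inequality its linear rate is $1-c/\log\kappa$. The logarithm cannot be removed. If $\eta^2\ge c_1$, the coarse model may never be called, even for a linear elliptic problem, and the rate is then $1-\Theta(1/\kappa)$. Our theorem contains the original convergence theorem as the case $\kappa=1$. We verify its assumptions, uniformly in the mesh width, for the Gross--Pitaevskii problem.
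\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:min}
\min_{x\in\M_h} f(x),
\end{equation}
in which $f$ is a discretized energy and the finite-dimensional Riemannian manifold $\M_h$ encodes the constraints. Two norms are usually present. Gradients are cheap to compute in a weak norm, such as that of $L^2$, whereas the energy is uniformly smooth only in a strong norm, such as that of $H^1$. The largest squared ratio $\kappa$ of these norms is typically of order $h^{-2}$, where $h$ is the mesh width, and gradient descent needs a number of steps proportional to $\kappa$.

Multilevel methods are meant to remove this factor. In the method of Elshiaty, Petra, P\"uschel, Stykel and Vanmaele~\cite{EPPSV}, the cycle is not prescribed. A coarse correction is attempted only if the gradient $g_k$ and its restriction $R_kg_k$ satisfy
\begin{equation}\label{eq:cond}
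\|R_kg_k\|\ge\max\{\eta\|g_k\|,\mu\}.
\end{equation}
The main theorem of that paper, \cite[Thm.~5.1]{EPPSV}, states that $\|g_k\|\to0$. It gives no rate, and \cite[Sect.~6.4]{EPPSV} leaves open whether the method inherits the rate of single-level gradient descent.

Any proof of a better rate must show that \eqref{eq:cond} is met often enough. This is the main difficulty, because gradient steps chosen by a line search need not smooth the gradient. We show that they do so if $\eta^2<c_1$, where $c_1$ is the Armijo constant, and that this condition is sharp. The mechanism is as follows. While \eqref{eq:cond} fails, the smooth components of $g_k$ account for at most about $\eta^2\alpha_k\|g_k\|^2$ of the decrease in a step of size $\alpha_k$. The Armijo condition demands $c_1\alpha_k\|g_k\|^2$. The difference must come from the oscillatory components, whose energy is soon exhausted.

\subsection{Related work}

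The coarse model of \cite{EPPSV} is a Riemannian version of that of Nash~\cite{Nash}; earlier versions on manifolds appear in \cite{MPZ,SV}. Tests of the form \eqref{eq:cond} are used in the trust-region method of Gratton, Sartenaer and Toint~\cite{GST} and in the line-search method of Wen and Goldfarb~\cite{WG}. Rates for Euclidean methods with this test are proved in those papers and in \cite{CGRV,HKP,VEP}.

The closest quantitative result on manifolds is due to Porcelli, Riccietti and Sutti~\cite[Thm.~4.2]{PRS}. They obtain $O(\varepsilon^{-2})$ complexity for a multilevel adaptive regularization method with the same relative test. Their constant involves the Lipschitz constant of the fine gradient, which is of order $\kappa$ here. The same is true of the global rates in \cite{HKP,VEP}. These bounds remain valid if no coarse step is ever taken, so they do not show a gain over the single-level method.

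Mesh-independent rates are classical for prescribed cycles, both for linear equations~\cite{Hackbusch,McCormick} and for convex minimization~\cite{CHW,TaiXu}. From that theory we take the use of two norms, the inverse inequality and the approximation property. Our lower bound uses the two-mode zigzag of gradient descent, familiar from the work of Akaike~\cite{Akaike}. To our knowledge, neither a logarithmic bound for the adaptive rule \eqref{eq:cond} nor the threshold $\eta^2=c_1$ was previously known, even in Euclidean space.

\subsection{Contribution and organization}

We analyze the algorithm of \cite{EPPSV} without changing its switching rule and obtain the following results.
\begin{enumerate}
\item \textit{Quantitative convergence.} Under the hypotheses of \cite[Thm.~5.1]{EPPSV}, the gradient norms are square-summable along the whole sequence; see Proposition~\ref{prop:contains} and Theorem~\ref{thm:main}(i).
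\item \textit{Acceleration below the threshold.} For $\eta^2<c_1$, the factor $\kappa$ in the complexity and in the linear rate is replaced by $\log\kappa$; see Theorem~\ref{thm:main}(ii) and Corollary~\ref{cor:linear}.
\item \textit{Matching lower bounds.} The factor $\kappa$ is necessary whenever $\eta^2\ge c_1$, and the factor $\log\kappa$ is always necessary; see Section~\ref{sec:sharp}.
\item \textit{Applications.} We treat the Gross--Pitaevskii energy and, for quadratic energies, bound the total work of a recursive cycle; see Section~\ref{sec:appl}.
\end{enumerate}

Section~\ref{sec:prelim} fixes the algorithm and the assumptions, and Section~\ref{sec:steps} estimates single steps. The main theorem is proved in Section~\ref{sec:conv}. The lower bounds and applications follow, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Let $\Ret$ be a retraction on $\M_h$, smooth on the tangent bundle, and let $f\in C^1(\M_h)$. We write $\hat f_x=f\circ\Ret_x$, denote the Riemannian distance by $\dist$, and omit base points from norms and inner products. For the initial point $x_0$, put
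\[
\calS=\{x\in\M_h: f(x)\le f(x_0)\},\qquad \Delta=f(x_0)-\inf f .
\]

\subsection{Two-level Riemannian optimization}

We recall \cite[Alg.~1]{EPPSV}. Let $g_k=\grad f(x_k)$, and let $y_k=r(x_k)$ be the restriction of $x_k$ to a coarse manifold $\M_H$. This manifold carries a retraction $\Ret^H$ with local inverse $\Lift^H$ and an objective $f_H$. Tangent vectors are transferred by an injective linear map $P_k\colon\Tan_{y_k}\M_H\to\Tan_{x_k}\M_h$ and a linear map $R_k$ in the opposite direction. Fix $\eta\in(0,1)$ and $\mu\ge0$; only $\mu>0$ is considered in \cite{EPPSV}.

The iteration is $x_{k+1}=\Ret_{x_k}(\alpha_kd_k)$. Define
\[
\KG=\{k: d_k=-g_k\},\qquad
\KC=\{k:\text{\eqref{eq:cond} holds, and } k=0\text{ or }k-1\in\KG\}.
\]
If $k\notin\KC$, the method takes $d_k=-g_k$. If $k\in\KC$, it computes an approximate minimizer $\tilde z_k$ of
\[
q_k(z)=f_H(z)-\ip{\grad f_H(y_k)-R_kg_k}{\Lift^H_{y_k}(z)}
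\]
in a neighborhood $\mathcal C_{y_k}$ of $y_k$, and takes $d_k=P_k\Lift^H_{y_k}(\tilde z_k)$. If this is not a descent direction, it is replaced by $-g_k$. Of any two consecutive indices, at least one lies in $\KG$. The multilevel method \cite[Alg.~2]{EPPSV} is the case in which $\tilde z_k$ is computed recursively.

If $g_k=0$, we continue with the constant sequence and count the remaining indices in $\KG\setminus\KC$. No assumptions are imposed on these trivial steps. With $D_k=f(x_k)-f(x_{k+1})$ and $0<c_1<c_2<1$, the Wolfe conditions read
\begin{align}
D_k&\ge c_1\alpha_k|\ip{g_k}{d_k}|,\label{eq:armijo}\\
\ip{\nabla\hat f_{x_k}(\alpha_kd_k)}{d_k}&\ge c_2\ip{g_k}{d_k}.\label{eq:curv}
\end{align}
The conclusion $\|g_k\|\to0$ of \cite[Thm.~5.1]{EPPSV} is obtained under the following hypotheses: sublevel sets are compact (\textbf{A1}); $f$ is $C^1$ and bounded below (\textbf{A2}); $\nabla\hat f_x$ is Lipschitz continuous uniformly in $x\in\calS$ (\textbf{A3}); the Wolfe conditions hold (\textbf{A4}); and $\alpha_k$ is bounded on $\KG$ (\textbf{A5}).

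\subsection{Energy norms and assumptions}

Let every tangent space of $\M_h$ carry a second norm, the \emph{energy norm}, such that for some $\kappa\ge1$
\begin{equation}\label{eq:norms}
\|v\|\le\en v\le\sqrt\kappa\,\|v\|.
\end{equation}
Its dual norm $\|w\|_*=\max_{\en v\le1}\ip wv$ satisfies $\|w\|_*\le\|w\|\le\sqrt\kappa\,\|w\|_*$. We measure stationarity by
\[
\sigma(x)=\|\grad f(x)\|_*,\qquad \sigma_k=\sigma(x_k).
\]
If the energy norm comes from a Riemannian metric, then $\sigma$ is the norm of the gradient in that metric. We also set
\[
\omega_k=\frac{|\ip{g_k}{d_k}|}{\en{d_k}}\le\sigma_k,\qquad
\alpha_k^\circ=\frac{|\ip{g_k}{d_k}|}{\en{d_k}^2}.
\]

We use one constant $K\ge1$ in all assumptions and put $\delta=1/(2K)$. In \textbf{B1}--\textbf{B3}, $x\in\calS$ and $v,w\in\Tan_x\M_h$ are arbitrary.
\begin{itemize}
\item[\textbf{B1:}] (Bounded energy and geometry) $\Delta\le K$, and for $\|v\|\le\delta$,
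\[
\big|\,\|\Drm\Ret_x(v)[w]\|-\|w\|\,\big|\le K\|v\|\|w\|.
\]
\item[\textbf{B2:}] (Smoothness) $\|\nabla\hat f_x(v)-\grad f(x)\|_*\le K\en v$ for $\en v\le\delta$.
\item[\textbf{B3:}] (G{\aa}rding inequality) For $\|v\|\le\delta$,
\[
\hat f_x(v)\ge f(x)+\ip{\grad f(x)}v+K^{-1}\en v^2-K\|v\|^2.
\]
\item[\textbf{B4:}] (Approximation property) For all $k$ and all $v,w\in\Tan_{x_k}\M_h$,
\[
|\ip wv|\le\|R_kw\|\|v\|+K\kappa^{-1/2}\|w\|\,\en v.
\]
\item[\textbf{B5:}] (Coarse directions) $\sigma_k\le K\big(\omega_k+\kappa^{-1/2}\|g_k\|\big)$ for $k\in\KC$.
\item[\textbf{B6:}] (Step sizes) Each step satisfies \eqref{eq:armijo}, and either \eqref{eq:curv} or $\alpha_k\ge\alpha_k^\circ/K$. Moreover, $\alpha_k\le K$ for $k\in\KG$.
\end{itemize}
Each assumption remains true when $K$ is increased. Assumption \textbf{B3} does not require convexity. Assumption \textbf{B5} says nothing about how often coarse corrections occur, and Proposition~\ref{prop:coarse} derives it from properties of the coarse model.

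In Sections~\ref{sec:prelim}--\ref{sec:sharp}, the letters $c$ and $C$ denote positive constants that depend only on $K,c_1,c_2,\eta$. In particular, they do not depend on $\kappa$, $\mu$ or the dimension.

\begin{prop}[Relation to the original hypotheses]\label{prop:contains}
Assumptions \textup{\textbf{A1}--\textbf{A5}} imply \textup{\textbf{B1}--\textbf{B6}} with $\en\cdot=\|\cdot\|$, $\kappa=1$ and some $K$.
\end{prop}
\begin{proof}
Compactness of $\calS$, smoothness of $\Ret$ and $\Drm\Ret_x(0)=\mathrm{id}$ give \textbf{B1}. If $L$ is the Lipschitz constant in \textbf{A3}, then \textbf{B2} and \textbf{B3} hold for $K\ge L+1$. For $\kappa=1$, \textbf{B4} and \textbf{B5} are trivial. Finally, \textbf{B6} follows from \textbf{A4} and \textbf{A5}.
\end{proof}

\begin{rem}[Normalization]
The coefficient $1$ of $\|R_kw\|\|v\|$ in \textup{\textbf{B4}} fixes the scale of the coarse metric. It is the natural one when both metrics discretize the same $L^2$ inner product. If \textup{\textbf{B4}} holds with a coefficient $s$ instead, rescaling the coarse metric turns our condition $\eta^2<c_1$ into $s^2\eta^2<c_1$.
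\end{rem}

\subsection{Local estimates}

The next two propositions use only \textbf{B1} and \textbf{B2}.

\begin{prop}[Distances and lifts]\label{prop:geom}
Let $x\in\calS$.
\begin{enumerate}
\item[(a)] If $\|u\|,\|v\|\le\varrho\le\delta$, then $\dist(\Ret_x(u),\Ret_x(v))\le(1+K\varrho)\|u-v\|\le2\|u-v\|$.
\item[(b)] If $\rho=\dist(x,z)<\delta/2$, then $z=\Ret_x(v)$ for some $v$ with $\|v\|\le\rho+4K\rho^2\le2\rho$.
\end{enumerate}
\end{prop}
\begin{proof}
For (a), apply \textbf{B1} along the segment from $u$ to $v$. For (b), take a curve of length $l<\delta/2$ from $x$ to $z$. On the ball of radius $\delta$, the map $\Ret_x$ is a local diffeomorphism that shrinks lengths by a factor of at most two. The curve therefore lifts to a curve starting at $0$ of length $l'\le2l<\delta$. By \textbf{B1}, $l\ge(1-Kl')l'$, so $l'\le l+4Kl^2$. Let $l$ tend to $\rho$ and take an accumulation point of the endpoints.
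\end{proof}

\begin{prop}[Descent in the energy norm]\label{prop:desc}
On $\calS$ we have $\sigma\le\bar\sigma:=K/\delta+K\delta/2$. If $x\in\calS$ and $0<t\le t_0:=\min\{\delta,\delta/\bar\sigma\}$, there is $v$ with
\[
\en v=t\sigma(x),\qquad \hat f_x(v)\le f(x)-t\sigma(x)^2/2 .
\]
In particular, $\sigma_0^2\le C\Delta$.
\end{prop}
\begin{proof}
Integrating \textbf{B2} gives
\begin{equation}\label{eq:upper}
\hat f_x(v)\le f(x)+\ip{\grad f(x)}v+\tfrac K2\en v^2\qquad\text{for }\en v\le\delta.
\end{equation}
Choose $v$ with $\ip{\grad f(x)}v=-\sigma(x)\en v$. The choice $\en v=\delta$ and the bound $\Delta\le K$ prove the first claim. The choice $\en v=t\sigma(x)$ proves the second.
\end{proof}

\section{Gradient steps and coarse corrections}\label{sec:steps}

We first estimate the decrease in single steps. As in \cite{EPPSV}, the gradient at a coarse correction is controlled through the preceding gradient step.

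\begin{prop}[One-step estimates]\label{prop:step}
Under \textup{\textbf{B1}--\textbf{B6}},
\begin{align}
\|g_k\|^2+\|g_{k+1}\|^2&\le C\kappa D_k &&\text{for }k\in\KG,\label{eq:G}\\
\sigma_k^2&\le C(D_{k-1}+D_k)&&\text{for }k\in\KC,\ k\ge1.\label{eq:C}
\end{align}
\end{prop}
\begin{proof}
We begin with the Zoutendijk-type estimate
\begin{equation}\label{eq:zout}
D_k\ge c\,\omega_k^2 .
\end{equation}
Put $s=\alpha_k\en{d_k}$. Since \eqref{eq:armijo} gives $D_k\ge c_1s\omega_k$, it suffices to show $s\ge c\,\omega_k$. This is immediate if $\alpha_k\ge\alpha_k^\circ/K$. If $s>\delta$, it follows from $\omega_k\le\bar\sigma$. In the remaining case, \eqref{eq:curv} and \textbf{B2} give $(1-c_2)\omega_k\le Ks$.

Let $k\in\KG$. Then $\omega_k\ge\kappa^{-1/2}\|g_k\|$, so $\|g_k\|^2\le C\kappa D_k$. Because $\|g_{k+1}\|^2\le\kappa\bar\sigma^2$, we may assume for the rest of \eqref{eq:G} that $D_k$ is below a small constant. The step $v=-\alpha_kg_k$ satisfies
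\begin{equation}\label{eq:length}
\|v\|^2=\alpha_k\cdot\alpha_k\|g_k\|^2\le KD_k/c_1 .
\end{equation}
Hence \textbf{B3} applies and gives $K^{-1}\en v^2\le\alpha_k\|g_k\|^2+K\|v\|^2\le CD_k$. Thus \textbf{B2} applies as well. Since $\nabla\hat f_{x_k}(v)=\Drm\Ret_{x_k}(v)^*g_{k+1}$, we obtain from \textbf{B1} and \textbf{B2}
\[
\|g_{k+1}\|\le2\|\nabla\hat f_{x_k}(v)\|\le2\|g_k\|+2K\sqrt\kappa\,\en v\le C\sqrt{\kappa D_k}.
\]
This proves \eqref{eq:G}. If $k\in\KC$ and $k\ge1$, then $k-1\in\KG$. Now \eqref{eq:C} follows from \textbf{B5}, from \eqref{eq:zout} at $k$, and from \eqref{eq:G} at $k-1$.
\end{proof}

The following criterion allows inexact coarse solves and independently discretized coarse objectives. Put $U_k=\Lift^H_{y_k}(\mathcal C_{y_k})$, $\tilde u_k=\Lift^H_{y_k}(\tilde z_k)$ and $\hat q_k(u)=q_k(\Ret^H_{y_k}(u))-q_k(y_k)$.

\begin{prop}[Admissible coarse models]\label{prop:coarse}
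Suppose that $R_k=P_k^*$ and that for every $v\in\Tan_{x_k}\M_h$ there is $u\in\Tan_{y_k}\M_H$ with
\begin{equation}\label{eq:approx}
\|u\|\le\|v\|,\qquad\|v-P_ku\|\le K\kappa^{-1/2}\en v .
\end{equation}
Then \textup{\textbf{B4}} holds. Suppose also that \textup{\textbf{B1}} and \textup{\textbf{B2}} hold and that, for $k\in\KC$, the set $U_k$ contains all $u$ with $\en{P_ku}\le\delta$,
\begin{equation}\label{eq:model}
K^{-1}\en{P_ku}^2\le\hat q_k(u)-\ip{R_kg_k}u\le K\en{P_ku}^2\qquad\text{for }u\in U_k,
\end{equation}
and $\hat q_k(\tilde u_k)\le K^{-1}\inf_{U_k}\hat q_k$. Then \textup{\textbf{B5}} holds with a constant depending only on $K$, and $\alpha_k^\circ\le C$ for $k\in\KC$.
\end{prop}
\begin{proof}
We drop the index $k$. The identity $\ip wv=\ip{Rw}u+\ip w{v-Pu}$ proves \textbf{B4}.

Let $\bar\omega=\max_{u\ne0}\ip g{Pu}/\en{Pu}$. Then $0<\bar\omega\le\bar\sigma$, since $Rg\neq0$. By \eqref{eq:norms}, the vector $u$ in \eqref{eq:approx} satisfies $\en{Pu}\le(1+K)\en v$. Therefore
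\begin{equation}\label{eq:twogrid}
\sigma\le(1+K)\bar\omega+K\kappa^{-1/2}\|g\|.
\end{equation}
Choose $u$ with $\en{Pu}=t_0\bar\omega$ and $\ip g{Pu}=-t_0\bar\omega^2$. The upper bound in \eqref{eq:model} gives $\inf\hat q\le-t_0\bar\omega^2/2$. For $d=P\tilde u$, the lower bound now yields
\[
-\ip gd\ge K^{-1}\en d^2+c\,\bar\omega^2 .
\]
So $d$ is a descent direction and $\omega\ge c\,\bar\omega$, which with \eqref{eq:twogrid} proves \textbf{B5}. Finally, $\alpha^\circ=\omega^2/|\ip gd|\le\bar\omega^2/(c\,\bar\omega^2)$.
\end{proof}

\begin{rem}[Backtracking]\label{rem:back}
By \eqref{eq:upper}, every $\alpha_k\le\min\{\delta/\bar\sigma,\,2(1-c_1)/K\}\,\alpha_k^\circ$ satisfies \eqref{eq:armijo}. We have $\alpha_k^\circ\le1$ on $\KG$, and $\alpha_k^\circ\le C$ on $\KC$ under Proposition~\textup{\ref{prop:coarse}}. In that setting, Armijo backtracking from $\alpha=1$ with a fixed reduction factor therefore satisfies \textup{\textbf{B6}}, with a constant independent of $\kappa$.
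\end{rem}

\section{Convergence analysis}\label{sec:conv}

Throughout this section, \textbf{B1}--\textbf{B6} are assumed.

\subsection{Runs of gradient steps}

By \eqref{eq:C}, a coarse correction and its predecessor together achieve a decrease of order $\sigma_k^2$. It remains to control the runs of gradient steps between corrections. We first show that $\sigma$ cannot drop by a large factor during a run in which $f$ hardly decreases.

\begin{prop}[Persistence of the dual norm]\label{prop:persist}
There are constants $a,c_*>0$ such that, if $k,\dots,j-1\in\KG$ and $f(x_k)-f(x_j)\le c_*\sigma_k^2$, then $\sigma_j\ge a\sigma_k$.
\end{prop}
\begin{proof}
Fix $t\in(0,t_0]$ with $6t\bar\sigma<\delta$ and $36Kt\le1/8$. Put $a=\sqrt{t/K}\le1$ and $c_*=ac_1t/8$. We may assume $\varepsilon:=\sigma_k>0$, and we use induction on $j$, the case $j=k$ being clear.

By the induction hypothesis, $\|g_i\|\ge\sigma_i\ge a\varepsilon$ for $k\le i<j$. So \eqref{eq:armijo} gives
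\[
\sum_{i=k}^{j-1}\alpha_i\|g_i\|\le\frac{f(x_k)-f(x_j)}{c_1a\varepsilon}\le\frac{t\varepsilon}8 ,
\]
and $\dist(x_k,x_j)\le t\varepsilon$ by Proposition~\ref{prop:geom}(a). Proposition~\ref{prop:desc} provides $z$ with $\dist(x_k,z)\le2t\varepsilon$ and $f(z)\le f(x_k)-t\varepsilon^2/2$. By Proposition~\ref{prop:geom}(b), $z=\Ret_{x_j}(u)$ with $\|u\|\le6t\varepsilon$. Now \textbf{B3} yields
\[
f(z)\ge f(x_j)-\sigma_j\en u+K^{-1}\en u^2-36Kt^2\varepsilon^2
\ge f(x_k)-\frac K4\sigma_j^2-\frac t4\varepsilon^2 .
\]
Comparing the two bounds on $f(z)$ gives $K\sigma_j^2\ge t\varepsilon^2$.
\end{proof}

The next proposition is the central step, and it is the source of the threshold.

\begin{prop}[Smoothing by the Armijo condition]\label{prop:smooth}
Let $\eta^2<c_1$. There are $\theta\in(0,1)$, an integer $N\ge2$ and numbers $\kappa_0,D_*>0$, depending only on $K,c_1,c_2,\eta$, with the following property. Suppose that $\kappa\ge\kappa_0$, that $f(x_k)-f(x_{k+N})\le D_*$, and that
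\[
j\in\KG\quad\text{and}\quad\|R_jg_j\|\le\eta\|g_j\|\qquad\text{for }k\le j<k+N .
\]
Then $\|g_j\|\le\theta\|g_k\|$ for some $j$ with $k<j<k+N$.
\end{prop}
\begin{proof}
Set $\bar\eta=\sqrt{c_1}$, fix $\theta\in(\eta/\bar\eta,1)$, and put
\[
\zeta=1-\frac{\eta}{\theta\bar\eta}\in(0,1),\qquad D_*=c_1\delta^2/K .
\]
The constants $C_1,\dots,C_4$ below do not depend on $N$. We choose $N$ in terms of them at the end, and $\kappa_0$ in terms of $N$.

Shift the indices so that $k=0$, and write
\[
G_j=\|g_j\|,\quad s_j=\alpha_jG_j,\quad\rho_j=\dist(x_0,x_j),\quad D=f(x_0)-f(x_N),\quad\tau=\sqrt{D/\kappa}.
\]
Suppose that the conclusion fails. Then $G_j>\theta G_0>0$ for $0\le j<N$, and \eqref{eq:armijo} gives
\begin{equation}\label{eq:path}
\sum_{j<N}s_j\le\frac D{c_1\theta G_0}.
\end{equation}

\emph{Step 1: the steps are short.} By \eqref{eq:length}, $s_j\le\delta$. Taking $v=w=g_j$ in \textbf{B4} shows that $\en{g_j}\ge(1-\eta)\sqrt\kappa\,G_j/K$. Hence \textbf{B3} with $v=-\alpha_jg_j$ gives
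\[
\big((1-\eta)^2K^{-3}\kappa-K\big)s_j^2\le\alpha_jG_j^2\le D/c_1 .
\]
For $\kappa\ge2K^4/(1-\eta)^2$ it follows that $s_j\le C_1\tau$. Put $\varrho=4NC_1\tau$. Since $\tau^2=D/\kappa\le D_*/\kappa$, we can choose $\kappa_0$ so large that
\begin{equation}\label{eq:small}
\varrho<\delta,\qquad NK\varrho^2\le\tau,\qquad K\varrho^2\le\zeta D/2 .
\end{equation}
Proposition~\ref{prop:geom}(a) gives $\rho_j\le\varrho/2$ for $j\le N$.

\emph{Step 2: only a fraction of the path length becomes displacement.} For $j<N$, Proposition~\ref{prop:geom}(b) gives $v_j$ with
\[
\Ret_{x_j}(v_j)=x_0,\qquad\|v_j\|\le\min\{\varrho,\ \rho_j+K\varrho^2\}.
\]
If $\ip{g_j}{v_j}\ge0$, then \textbf{B3} at $x_j$ and \eqref{eq:small} imply $\en{v_j}^2\le K(D+K\varrho^2)\le2KD$. By \textbf{B4},
\[
\ip{g_j}{v_j}\le G_j\big(\eta\|v_j\|+K\sqrt{2K}\,\tau\big).
\]
This inequality is trivially true also when $\ip{g_j}{v_j}<0$. With $C_2=K\sqrt{2K}+C_1/2$, we obtain
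\[
\|v_j+\alpha_jg_j\|^2\le\|v_j\|^2+2s_j\big(\eta\|v_j\|+C_2\tau\big).
\]
Let $b=C_2\tau/(\bar\eta-\eta)$ and $m=\max\{\|v_j\|,b\}$. The right-hand side is at most $m^2+2\bar\eta s_jm\le(m+\bar\eta s_j)^2$. Apply Proposition~\ref{prop:geom}(a) at $x_j$ to $v_j$ and $-\alpha_jg_j$, both of norm at most $\varrho$. This gives
\[
\rho_{j+1}\le\|v_j+\alpha_jg_j\|+2K\varrho^2\le\max\{\rho_j,b\}+\bar\eta s_j+3K\varrho^2 .
\]
By induction and \eqref{eq:small}, $\rho_N\le b+\bar\eta\sum_{j<N}s_j+3\tau$. Proposition~\ref{prop:geom}(b) at $x_0$ therefore gives $u$ with
\begin{equation}\label{eq:displ}
\Ret_{x_0}(u)=x_N,\qquad\|u\|\le\varrho,\qquad\|u\|\le\bar\eta\sum_{j<N}s_j+C_3\tau .
\end{equation}

\emph{Step 3: the total decrease is bounded independently of $N$.} By \textbf{B3} and \textbf{B4} at $x_0$,
\begin{align*}
D&\le\eta G_0\|u\|+K\kappa^{-1/2}G_0\en u-K^{-1}\en u^2+K\|u\|^2\\
&\le\eta G_0\|u\|+\frac{K^3G_0^2}{4\kappa}+\frac\zeta2D .
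\end{align*}
By \eqref{eq:path} and \eqref{eq:displ}, $\eta G_0\|u\|\le(1-\zeta)D+C_3G_0\tau$. Consequently,
\[
\frac\zeta2D\le C_3\frac{G_0}{\sqrt\kappa}\sqrt D+\frac{K^3}4\frac{G_0^2}\kappa,
\]
and so $D\le C_4G_0^2/\kappa$. On the other hand, summing \eqref{eq:G} gives $D\ge N\theta^2G_0^2/(C\kappa)$. This is a contradiction once $N>CC_4/\theta^2$.
\end{proof}

\begin{prop}[Waiting time]\label{prop:wait}
Let $\eta^2<c_1$ and $C_0=1/(a\eta)$. There is a positive integer $T\le C(1+\log\kappa)$ with the following property. If $k\in\KG$, $\sigma_k\ge C_0\mu$, and no index strictly between $k$ and $k+T$ lies in $\KC$, then
\begin{equation}\label{eq:block}
\sigma_k^2\le C\big(f(x_k)-f(x_{k+T})\big).
\end{equation}
\end{prop}
\begin{proof}
For $\kappa<\kappa_0$, take $T=1$ and use \eqref{eq:G}. Otherwise let $T=nN+1$, with $n$ to be chosen. Put $\varepsilon=\sigma_k$, which we may assume positive. Since $\varepsilon\le\bar\sigma$, it suffices to rule out
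\begin{equation}\label{eq:contra}
f(x_k)-f(x_{k+T})\le\min\{c_*\varepsilon^2,D_*\}.
\end{equation}
Assume \eqref{eq:contra}. All of $k,\dots,k+T-1$ lie in $\KG$, so \eqref{eq:cond} fails for $k<j<k+T$. For these $j$, Proposition~\ref{prop:persist} gives $\|g_j\|\ge a\varepsilon\ge\mu/\eta$. Failure of \eqref{eq:cond} therefore means $\|R_jg_j\|<\eta\|g_j\|$.

Starting at $k+1$, apply Proposition~\ref{prop:smooth} $n$ times, each time from the index just obtained. We find $j$ with $k<j<k+T$ and
\[
a\varepsilon\le\|g_j\|\le\theta^n\|g_{k+1}\|\le C\theta^n\sqrt\kappa\,\varepsilon,
\]
where the last inequality uses \eqref{eq:G} and \eqref{eq:contra}. This is false for a suitable $n\le C(1+\log\kappa)$ that does not depend on $k$.
\end{proof}

Proposition~\ref{prop:wait} involves only the steps $k,\dots,k+T-1$, and its proof does not use \textbf{B5}.

\subsection{Complexity and linear convergence}

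We can now prove the main result.

\begin{thm}\label{thm:main}
Let \textup{\textbf{B1}--\textbf{B6}} hold, with $\eta\in(0,1)$ and $\mu\ge0$. There are constants $C,C_0$, depending only on $K,c_1,c_2,\eta$, such that the following statements hold.
\begin{enumerate}
\item[(i)] For every $\eta$,
\[
\sum_{k=0}^\infty\|\grad f(x_k)\|^2\le C\kappa\Delta,\qquad
\sum_{k\in\KC}\|\grad f(x_k)\|_*^2\le C\Delta .
\]
\item[(ii)] If $\eta^2<c_1$, then
\[
\sum_{k\,:\,\sigma_k\ge C_0\mu}\|\grad f(x_k)\|_*^2\le C(1+\log\kappa)\Delta .
\]
\end{enumerate}
\end{thm}
\begin{proof}
For each $k\ge1$, one of $k-1$ and $k$ lies in $\KG$. Thus (i) follows by summing \eqref{eq:G} and \eqref{eq:C}, with the index $0$ covered by $\kappa^{-1}\|g_0\|^2\le\sigma_0^2\le C\Delta$.

For (ii), we claim that \eqref{eq:block} holds for every $k\in\KG$ with $\sigma_k\ge C_0\mu$. By Proposition~\ref{prop:wait}, we may assume that there is a first index $p\in\KC$ with $k<p<k+T$. We may also assume $f(x_k)-f(x_{k+T})\le c_*\sigma_k^2$, since otherwise there is nothing to prove. As $k,\dots,p-1\in\KG$, Proposition~\ref{prop:persist} and \eqref{eq:C} give
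\[
a^2\sigma_k^2\le\sigma_p^2\le C(D_{p-1}+D_p)\le C\big(f(x_k)-f(x_{k+T})\big).
\]
This proves the claim. When \eqref{eq:block} is summed over these $k$, each $D_j$ occurs at most $T$ times, so the sum is at most $CT\Delta$. The indices outside $\KG$ lie in $\KC$ and are covered by (i).
\end{proof}

With Proposition~\ref{prop:contains}, part (i) strengthens \cite[Thm.~5.1]{EPPSV} under its own hypotheses. Part (ii) shows that, for $\varepsilon>0$ with $\varepsilon\ge C_0\mu$, at most
\[
C(1+\log\kappa)\,\Delta\,\varepsilon^{-2}
\]
iterates have $\sigma_k>\varepsilon$. By (i), the coarse model is called at no more than $C\Delta\varepsilon^{-2}$ of them.

\begin{cor}[Linear convergence]\label{cor:linear}
Let $\eta^2<c_1$ and $\Delta_k=f(x_k)-\lim_jf(x_j)$. If the Polyak--{\L}ojasiewicz inequality
\begin{equation}\label{eq:PL}
\Delta_k\le K\sigma_k^2
\end{equation}
holds for all $k$, then
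\[
\Delta_k\le\max\Big\{2\exp\Big(-\frac{ck}{1+\log\kappa}\Big)\Delta_0,\ C\mu^2\Big\}.
\]
\end{cor}
\begin{proof}
Suppose that $\Delta_k>KC_0^2\mu^2$. Then $\sigma_j\ge C_0\mu$ for all $j\le k$. If $i+T+1\le k$, choose $j\in\{i,i+1\}\cap\KG$. By \eqref{eq:PL} and the claim in the preceding proof,
\[
\Delta_{i+T+1}\le\Delta_{j+T}\le(1-c)\Delta_j\le(1-c)\Delta_i,
\]
where we may take $c\le1/2$. Iterating this $\lfloor k/(T+1)\rfloor$ times proves the bound.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

Both lower bounds use a Euclidean space with $\Ret_x(v)=x+v$ and
\[
f(x)=\tfrac12\ip{Ax}x,\qquad I\preceq A\preceq\kappa I,\qquad\en v^2=\ip{Av}v .
\]
Here $\sigma(x)^2=2f(x)$. If $f(x_0)\le1$, then \textbf{B1}--\textbf{B3} and \eqref{eq:PL} hold with $K=2$. The exact line-search step is $\alpha_k^\circ$, and the Wolfe conditions are equivalent to
\begin{equation}\label{eq:wolfequad}
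1-c_2\le\alpha_k/\alpha_k^\circ\le2(1-c_1).
\end{equation}
They imply \textbf{B6} with $K=2$. The parameters $0<c_1<c_2<1$ are arbitrary in this section.

\subsection{The threshold}

Consider periodic grid functions on $n=1/h$ points, with $n$ even, and let
\[
\ip vw=h\sum_jv_jw_j,\qquad (Av)_j=h^{-2}(2v_j-v_{j-1}-v_{j+1})+v_j,\qquad\kappa=1+4h^{-2}.
\]
The coarse grid consists of the even points, and its inner product has weight $2h$. Let $P$ be linear interpolation, so that $R=P^*$ is full weighting.

\begin{prop}[No acceleration at or above the threshold]\label{prop:stall}
Let $\eta^2\ge c_1$ and $\mu\ge0$. For all sufficiently small $h$, there is a run with Wolfe steps that satisfies \textup{\textbf{B1}--\textbf{B6}} with an absolute constant $K$, and for which
\[
\KC=\emptyset,\qquad\sigma_0\ge c,\qquad\sigma_k\ge(1-C/\kappa)^k\sigma_0 .
\]
In particular, $\sum_k\sigma_k^2\ge c\kappa\Delta$.
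\end{prop}
\begin{proof}
The matrix $PR$ is symmetric and stochastic, and $(PRv)_j$ is a convex combination of $v_{j-2},\dots,v_{j+2}$. Hence $\|Rv\|\le\|v\|$ and $\|v-PRv\|=O(h)\en v$. So \eqref{eq:approx} holds with $u=Rv$, which gives \textbf{B4}.

The vectors $e_j=\sqrt2\cos(2\pi jh)$ and $e'_j=(-1)^j$ are orthonormal eigenvectors of $A$. Their eigenvalues are $\lambda=1+4h^{-2}\sin^2(\pi h)\le1+4\pi^2$ and $\kappa$. For $n\ge6$ we have $\|Re\|=\cos^2(\pi h)$ and $Re'=0$. Put
\[
w=\frac{c_1(\kappa+\lambda)-\lambda}{\kappa-\lambda},\qquad
\alpha=\frac2{\kappa+\lambda},\qquad\rho=\frac{\kappa-\lambda}{\kappa+\lambda}.
\]
As $h\to0$ we have $w\to c_1$, so $w\in(0,1)$ for small $h$. Choose $x_0$ with $g_0=\sqrt w\,e+\sqrt{1-w}\,e'$. Then $w/\lambda\le\sigma_0^2\le1$. Gradient steps of size $\alpha$ give
\[
g_k=\rho^k\big(\sqrt w\,e+(-1)^k\sqrt{1-w}\,e'\big),\qquad\sigma_k=\rho^k\sigma_0 .
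\]
They satisfy \eqref{eq:wolfequad}, because $1/\alpha_k^\circ=w\lambda+(1-w)\kappa=(1-c_1)(\kappa+\lambda)$. Moreover,
\[
\frac{\|Rg_k\|^2}{\|g_k\|^2}=w\cos^4(\pi h)<\frac{c_1\kappa}{\kappa-\lambda}\cos^4(\pi h)
=c_1\Big(1+\frac{h^2}4\Big)\cos^2(\pi h)<c_1\le\eta^2,
\]
where we used $\sin(\pi h)\ge2h$. Thus \eqref{eq:cond} never holds. The sequence is a run of the algorithm with $\KC=\emptyset$, and \textbf{B5} is vacuous.
\end{proof}

For $c_1=1/2$, the steps in this example are exact line searches. For quadratic energies with exact line search, the threshold is therefore $\eta=1/\sqrt2$.

\subsection{The logarithmic factor}

A coarse correction can reintroduce oscillatory error. The next example shows that removing it can take a number of steps of order $\log\kappa$ every time.

\begin{prop}[Necessity of the logarithm]\label{prop:log}
Let $\eta\in(0,1)$ and $\mu=0$. For all sufficiently large $\kappa$, there is a run with Wolfe steps and exact coarse solves that satisfies \textup{\textbf{B1}--\textbf{B6}} with $K=2$, and for which $\Delta=1$ and
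\[
\sigma_k\ge\exp(-Ck/\log\kappa)\qquad\text{for all }k .
\]
In particular, $\sum_k\sigma_k^2\ge c\,\Delta\log\kappa$.
\end{prop}
\begin{proof}
Take $\M_h=\R^2$, $A=\operatorname{diag}(1,\kappa)$, $\M_H=\R$, $Pu=u\,(1,\kappa^{-1/2})$, $r=R=P^*$ and $f_H=f\circ P$. Write a point as $x=(z_1,\kappa^{-1/2}z_2)$. Then
\[
\sigma^2=z_1^2+z_2^2,\qquad g=(z_1,\sqrt\kappa\,z_2),\qquad Rg=z_1+z_2 .
\]
Property \eqref{eq:approx} holds with $u=v_1$. For a coarse direction, $\omega=|z_1+z_2|/\sqrt2$, so \textbf{B5} follows from $\sigma\le|z_1+z_2|+2|z_2|$. Start at $z=(1,1)$ and always take $\alpha_k=\xi\alpha_k^\circ$ with $\xi=1-c_2$. This satisfies \eqref{eq:wolfequad}.

Let $t=|z_2/z_1|$; the estimates below show that $z_1$ never vanishes. If \eqref{eq:cond} holds, then $1+t\ge\eta\sqrt\kappa\,t$, so $\sqrt\kappa\,t\le2/\eta$ for large $\kappa$. If it fails, then $1-t<\eta(1+\sqrt\kappa\,t)$, so $\sqrt\kappa\,t>(1-\eta)/2$.

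A coarse correction maps $z$ to $z^+=z-\frac\xi2(z_1+z_2)(1,1)$. Since $t=O(\kappa^{-1/2})$ beforehand, we get $|z_1^+|\ge|z_1|/2$ and $t^+\ge\xi/2$ for large $\kappa$. In particular, \eqref{eq:cond} fails immediately afterwards, and hence it fails at every gradient step.

A gradient step maps $z$ to $z^+=((1-\alpha)z_1,(1-\kappa\alpha)z_2)$, where
\[
\kappa\alpha=\xi\,\frac{\kappa+\kappa^2t^2}{1+\kappa^2t^2}\le\xi\Big(1+\frac1{\kappa t^2}\Big)\le C .
\]
As long as $\kappa t^2\ge\max\{5/\eta^2,2/c_2\}$, the next step is a gradient step with $\kappa\alpha\le1-c_2/2$, and so $t^+\ge c_2t/2$. The start and each coarse correction are therefore followed by at least $c\log\kappa$ gradient steps. After $k$ steps,
\[
\sigma_k\ge|z_1|\ge2^{-k/(c\log\kappa)}(1-C/\kappa)^k ,
\]
which proves the claim.
\end{proof}

For $\mu=0$, fixed sufficiently large $K$, and $\kappa\to\infty$, the worst case of $\Delta^{-1}\sum_k\sigma_k^2$ under \textbf{B1}--\textbf{B6} is thus of exact order $\log\kappa$ if $\eta^2<c_1$, and of exact order $\kappa$ if $\eta^2\ge c_1$.

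\section{Applications}\label{sec:appl}

\subsection{Gross--Pitaevskii problem}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded connected Lipschitz polyhedron. For $0\le\vartheta\in L^\infty(\Omega)$ and $\beta\ge0$, consider
\[
E(x)=\int_\Omega\tfrac12|\nabla x|^2+\tfrac12\vartheta x^2+\tfrac\beta4x^4 .
\]
Let $\|\cdot\|$ be the $L^2$ norm and $\en\cdot$ the $H^1$ norm. We use the standard fact that $E$ has a nonnegative minimizer $\varphi$ on the $L^2$ unit sphere of $H_0^1(\Omega)$, and that $\varphi$ is an eigenfunction for the lowest eigenvalue of $-\Delta+\vartheta+\beta\varphi^2$, which is simple; see \cite{CCM}.

Let $V_H\subset V_h\subset H^1_0(\Omega)$ be Lagrange finite element spaces of fixed degree on nested quasi-uniform meshes with $H=2h$. The inverse inequality gives \eqref{eq:norms} with $\kappa=Ch^{-2}$. The $L^2$ projection $Q$ onto $V_H$ satisfies $\|v-Qv\|\le Ch\en v$. Let $\M_h$ and $\M_H$ be the unit spheres of these spaces, with the $L^2$ metric and the retraction $\Ret_x(v)=(x+v)/\|x+v\|$. With $\Pi_xv=v-\ip xvx$, we take
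\[
f=E|_{\M_h},\qquad r(x)=Qx/\|Qx\|,\qquad P_k=\Pi_{x_k}|_{\Tan_{y_k}\M_H},\qquad R_k=P_k^* .
\]
This is Version~V of \cite[Table~1]{EPPSV}. As suggested in \cite[Rem.~3.4]{EPPSV}, we regularize the coarse objective:
\[
f_H(z)=E(z)+\gamma\|\Lift^H_{y_k}(z)\|^2,\qquad U_k=\{u\in\Tan_{y_k}\M_H:\en u\le1\}.
\]
The coarse solver is required to achieve $\hat q_k(\tilde u_k)\le\chi\inf_{U_k}\hat q_k$ for a fixed $\chi\in(0,1]$. Step sizes are found by Armijo backtracking from $1$, and $\mu=0$.

\begin{thm}\label{thm:GP}
Let $\eta^2<c_1$ and $E_0>0$. For every sufficiently large fixed $\gamma$, there are $h_0,\tau_0,c,C>0$ such that, for all $h\le h_0$ and all $x_0\in\M_h$ with $E(x_0)\le E_0$,
\[
\sum_{k=0}^\infty\sigma_k^2\le C|\log h| .
\]
If also $E(x_0)\le E(\varphi)+\tau_0$, then
\[
E(x_k)-\min_{\M_h}E\le2e^{-ck/|\log h|}\Big(E(x_0)-\min_{\M_h}E\Big).
\]
\end{thm}
\begin{proof}
All constants in this proof are independent of $h$. Put
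\[
a_x(v,w)=\int_\Omega\nabla v\cdot\nabla w+(\vartheta+\beta x^2)vw,\qquad\lambda_x=a_x(x,x).
\]
Expanding the square gives the identity (cf.~\cite{CCM})
\begin{equation}\label{eq:identity}
E(z)-E(x)=\tfrac12\big(a_x(z,z)-\lambda_x\big)+\tfrac\beta4\|z^2-x^2\|^2 .
\end{equation}

\emph{Geometry and energy.} Let $x$ lie on either sphere with $\en x\le C$; this includes all of $\calS$. Let $g$ be the gradient of $E$ on that sphere at $x$. The singular values of $\Drm\Ret_x(v)$ lie in $[(1+\|v\|^2)^{-1},1]$, which gives \textbf{B1}. Since $H_0^1\subset L^4$, the map $v\mapsto E\big((x+v)/\sqrt{1+\|v\|^2}\big)$ has uniformly bounded first and second derivatives on the unit ball of $H_0^1$. This gives $\|g\|_*\le C$, and \textbf{B2} for $\en v\le1$. For tangent $v$ we have $\ip gv=a_x(x,v)$, so \eqref{eq:identity} yields
\[
E(\Ret_x(v))-E(x)-\ip gv\ge\frac{\frac12a_x(v,v)-\big(\frac12\lambda_x+\ip gv\big)\|v\|^2}{1+\|v\|^2}.
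\]
For $\|v\|\le1$ the right-hand side is at least $\frac14\en v^2-C\|v\|\,\en v$. Young's inequality gives \textbf{B3}.

\emph{Transfer operators and coarse model.} For $x=x_k$, $y=y_k$ and small $h$, we have $\|x-y\|\le2\|x-Qx\|\le Ch$. Hence $\en y\le C$ by \eqref{eq:norms}. Given $v\in\Tan_x\M_h$, let $u=\Pi_yQv$. Then $\|u\|\le\|v\|$ and
\[
\|v-P_ku\|\le\|v-u\|\le\|v-Qv\|+|\ip{y-x}v|\le Ch\en v ,
\]
which is \eqref{eq:approx}. For $u\in\Tan_y\M_H$ we have $P_ku-u=-\ip{x-y}ux$, so $\frac12\en u\le\en{P_ku}\le2\en u$ for small $h$. Furthermore,
\[
\hat q_k(u)-\ip{R_kg_k}u=E(\Ret^H_y(u))-E(y)-a_y(y,u)+\gamma\|u\|^2 .
\]
The first part of the proof, applied at $y$, gives \eqref{eq:model} for $\gamma$ above a constant. Proposition~\ref{prop:coarse} and Remark~\ref{rem:back} now give \textbf{B4}--\textbf{B6}. The first assertion follows from Theorem~\ref{thm:main}.

\emph{The Polyak--{\L}ojasiewicz inequality.} Inequalities of this type are known for the Gross--Pitaevskii energy~\cite{FT}. We give a Temple-type argument to show uniformity in $h$. Let $x\in\M_h$ satisfy $E(x)\le E(\varphi)+\tau_0$, and let $\Lambda_1<\Lambda_2$ be the two lowest eigenvalues of $a_\varphi$ on $H^1_0$. In \eqref{eq:identity} with base point $\varphi$, both terms are nonnegative. Hence
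\[
a_\varphi(x,x)\le\Lambda_1+2\tau_0,\qquad\beta\|x^2-\varphi^2\|\le2\sqrt{\beta\tau_0}.
\]
By the H\"older and Sobolev inequalities, $|a_x(v,v)-a_\varphi(v,v)|\le C\sqrt{\tau_0}\,a_\varphi(v,v)$.

Let $\nu_1\le\nu_2\le\cdots$ be the eigenvalues of $a_x$ on $V_h$, with orthonormal eigenvectors $e_i$. The min-max principle gives $\nu_2\ge(1-C\sqrt{\tau_0})\Lambda_2$. So $\lambda_x\le(1-c)\nu_2$ if $\tau_0$ is small. Write $x=\sum\xi_ie_i$ and $x'=x-\xi_1e_1$. Since $g=\sum(\nu_i-\lambda_x)\xi_ie_i$,
\[
c\,a_x(x',x')\le\ip g{x'}=\ip g{\Pi_xx'}\le C\sigma(x)\,a_x(x',x')^{1/2}.
\]
Using \eqref{eq:identity} once more, we obtain
\[
2\Big(E(x)-\min_{\M_h}E\Big)\le\lambda_x-\nu_1\le a_x(x',x')\le C\sigma(x)^2 .
\]
As $\sigma_k\to0$, the energies converge to $\min_{\M_h}E$, and Corollary~\ref{cor:linear} applies.
\end{proof}

\subsection{Multilevel method for quadratic energies}

Theorem~\ref{thm:main} counts fine-level iterations. For quadratic energies we can also count the work on all levels. Let $V_1\subset\dots\subset V_J$ be finite-dimensional spaces with two Hilbert norms that satisfy \eqref{eq:norms} on $V_\ell$ with constants $\kappa_\ell\le\kappa_J$. Assume that, for $\ell\ge2$,
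\begin{equation}\label{eq:nitsche}
\|v\|\le K\kappa_\ell^{-1/2}\en v\qquad\text{for all $v\in V_\ell$ energy-orthogonal to $V_{\ell-1}$.}
\end{equation}
This is the Aubin--Nitsche estimate for uniformly refined finite element spaces under full elliptic regularity.

On every level we use the energy $\frac12\en x^2-\ip bx$, inclusion as prolongation, orthogonal projection as restriction, exact line search and $\mu=0$. Up to a translation and a constant, the coarse model at $x$ is then the current objective restricted to $x+V_{\ell-1}$.

Let $T_\ell$ be the integer of Proposition~\ref{prop:wait} for $\kappa_\ell$. A \emph{cycle} on level $1$ is an exact solve. A cycle on level $\ell\ge2$ runs the algorithm with one cycle on level $\ell-1$ as the coarse solver. It stops after the gradient step that follows the first coarse correction, or after $T_\ell$ steps if none of these was a coarse correction.

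\begin{prop}[Uniform contraction]\label{prop:cycle}
If $\eta<1/\sqrt2$, each cycle multiplies the optimality gap by at most $1-c$, where $c>0$ depends only on $K$ and $\eta$. Suppose also that $n_\ell=\dim V_\ell$ grows geometrically, that $n_1=O(1)$, and that a step on level $\ell$ costs $O(n_\ell)$ apart from its recursive call. Then a cycle on level $J$ costs $O(n_J(1+\log\kappa_J))$.
\end{prop}
\begin{proof}
The iteration is invariant under scaling, so we may assume $\Delta\le1$. As in Section~\ref{sec:sharp}, \textbf{B1}--\textbf{B3} and \textbf{B6} hold with $c_1=1/2$ and $c_2=3/4$. Estimate \eqref{eq:nitsche} implies \eqref{eq:approx} with $u=Rv$, and hence \textbf{B4}. If no coarse correction occurs, Proposition~\ref{prop:wait} gives the contraction with a uniform constant, since $\sigma_0^2=2\Delta$.

Otherwise we use McCormick's induction on the level~\cite{McCormick}. Split the error before the correction as $e_H+e_\perp$, with $e_H\in V_{\ell-1}$ and $e_\perp$ energy-orthogonal to $V_{\ell-1}$. Afterwards the error is $e_H'+e_\perp$. By induction and exactness of the line search, $\en{e_H'}^2\le(1-c)\en{e_H}^2$. The new gradient $g$ satisfies
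\[
\en{e_\perp}^2=\ip g{e_\perp}\le K\kappa_\ell^{-1/2}\|g\|\,\en{e_\perp}.
\]
The final gradient step therefore reduces the squared energy error by at least $\|g\|^2/\kappa_\ell\ge K^{-2}\en{e_\perp}^2$. This closes the induction if $c\le K^{-2}$. Each level is entered at most once, so the cost is $O(\sum_\ell n_\ell T_\ell)$.
\end{proof}

\subsection{Discussion}

\textit{Inherited rates.} If $\mu>0$ and the operators $R_k$ are bounded, then $g_k\to0$ allows only finitely many coarse corrections. The method eventually is gradient descent, as observed in the Euclidean case in \cite{HKP,VEP}. The question in \cite{EPPSV} is therefore substantial above this cutoff, or for $\mu=0$. There, the single-level dependence on $\kappa$ is inherited in the worst case exactly when $\eta^2\ge c_1$.

\textit{Choice of parameters.} Under the normalization of \textbf{B4}, the value $\eta=0.5$ calls for $c_1>0.25$, while the customary $c_1=10^{-4}$ calls for $\eta<0.01$. The threshold concerns the worst case over admissible step sizes and initial points. A particular run above it may still be fast.

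\textit{Choice of metric.} If gradient steps are taken in the energy metric itself, as in the Kohn--Sham and Gross--Pitaevskii experiments of \cite{EPPSV}, then $\kappa=O(1)$ and part (i) of Theorem~\ref{thm:main} suffices. Part (ii) shows that, below the threshold, the same iteration bound is available up to a logarithm without inverting an elliptic operator on the fine level.

\section{Conclusion}\label{sec:concl}

We have extended the convergence theorem of \cite{EPPSV} to a complexity bound whose dependence on the condition number is sharp for every choice of $\eta$, $c_1$ and $c_2$. This dependence is logarithmic if $\eta^2<c_1$ and linear otherwise. Our bound on the total work is restricted to quadratic energies, and we have not treated metrics that are singular at the boundary of the feasible set, such as the Fisher--Rao metric. Both extensions remain open.

\end{document}
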